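# The Cost of Observing Choices Instead of Rankings in Treatment Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study compares two experimental designs for learning how to assign $K$ treatments on the basis of stated preferences. A strictly strategy-proof randomized controlled trial elicits each participant's ranking, whereas a doubly randomized preference trial offers a random menu and records one choice. With two treatments, their known regret guarantees coincide. We derive the minimax regret of both designs up to absolute constants, for bounded outcomes and strict preferences, relative to the best ordinal strategy-proof rule. With $n$ participants, it is of order $\sqrt{2^K/(K^{3/2}n)}$ for the first design when $n\ge K2^K$. It is of order $\sqrt{\varphi^{5K}/(K^3n)}$ for the second when $n\ge\varphi^{5K}$, where $\varphi$ is the golden ratio and $\varphi^5\approx11.09$. The latter rate is attained by placing each treatment on the menu independently with probability $1/\varphi$, and adaptive menus cannot improve it. Asking each participant $o(K)$ multiple-choice questions leaves the base $\varphi^5$ unchanged. We also obtain the exact asymptotic ratio of the designs' minimax risks for evaluating a given rule.

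## 1 Introduction

How well a treatment works can depend on whether its recipient wants it. A policymaker may therefore wish to use an *individualized treatment rule (ITR)* that responds to preferences. Because preferences are private, both the ITR and the experiment used to choose it must take incentives into account.

Kido (2023) solves this problem for two treatments and considers two experiments. The *strictly strategy-proof randomized controlled trial (SSP-RCT)* asks for preferences and tilts the assignment probabilities so that honesty pays. The *doubly randomized preference trial (DRPT)* conducts no survey: it randomly imposes one treatment, imposes the other, or lets the participant choose. He obtains the same regret bound for both and leaves the case of more treatments open.

This study asks whether the two designs remain interchangeable with $K$ treatments. An SSP-RCT then elicits a ranking, and a DRPT offers a randomly drawn menu. We consider ITRs that map rankings to lotteries and are strategy-proof in the sense of stochastic dominance.

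For identifying the optimal ITR, the answer is yes. A DRPT that uses all menus identifies the welfare of every such ITR (Proposition 2), although it no longer identifies treatment effects conditional on the preference type.

For estimation, the answer is no. Suppose outcomes lie in $[-1,1]$ and the target regret $\varepsilon$ is below a small constant multiple of $K^{-3/2}$. Our main results, Propositions 1 and 3, imply that the necessary and sufficient sample sizes are, up to absolute constants,
$$
\frac{2^K}{K^{3/2}\varepsilon^2}\quad\text{for SSP-RCTs}
\qquad\text{and}\qquad
\frac{\varphi^{5K}}{K^{3}\varepsilon^2}\quad\text{for DRPTs},
$$
where $\varphi=(1+\sqrt5)/2$. For large $K$, an additional treatment roughly doubles the first and multiplies the second by eleven. Explicit nonadaptive designs attain both bounds. The lower bounds hold even if the experimenter adapts to past data and knows the distribution of preferences.

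Two further results describe this gap. Proposition 4 shows that a short questionnaire does not close it. Proposition 5 gives the exact relative efficiency of the designs for evaluating one ITR. For a simple veto rule over six treatments, the best DRPT asymptotically needs 324 times as many participants as the best SSP-RCT to reach the same worst-case mean squared error.

**Related Literature.** This study belongs to the literature on statistical treatment choice (Manski, 2004; Kitagawa & Tetenov, 2018). The closest work is Kido (2023), which gives upper bounds for $K=2$. DRPTs go back to Rücker (1989). Walter et al. (2012) and Walter and Bian (2020) study the allocation and relative efficiency of preference trials with two treatments. With several treatments, Knox et al. (2019) analyze identification when stated preferences and choices may differ, and Kaji (2026) elicits the favorite treatment to identify local effects under noncompliance. Our concern is instead the minimax regret of a design and its dependence on $K$.

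The structural facts in Section 2 are essentially known. Lemma 1 combines the analysis of strategy-proof lotteries in Gibbard (1977) with the greedy algorithm of Edmonds (1970). Ma (2023) studies such mechanisms for a seller who knows the preference distribution, relates them to submodular functions, and shows that lotteries can beat every menu. Lemma 2 is the inversion of Block and Marschak (1960), applied to outcomes. Work on learning random utility models from menus (e.g., Chierichetti et al., 2024) aims to predict choices from other menus, while we must evaluate rules that are not mixtures of menus.

**Organization of Paper.** Section 2 sets up the model. Section 3 derives the minimax regret of the designs. Section 4 considers the evaluation of one ITR, and Section 5 concludes. Appendix A contains the proofs.

## 2 Treatment Assignment Problems With Rankings

### 2.1 Model

Let $\mathcal D=\{1,\dots,K\}$, $K\ge2$, be the set of treatments. An individual has potential outcomes $(Y(d))_{d\in\mathcal D}$ and a strict ranking $T=(T_1,\dots,T_K)$, listed from best to worst. For a ranking $t$, write $t[k]=\{t_1,\dots,t_k\}$, and let $U_d(t)$ be the set of treatments ranked above $d$.

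An ITR $\delta$ gives the lottery $\delta(\cdot\mid t)$ to anyone who states $t$. A *menu* is a nonempty subset of $\mathcal D$.

**Definition 1.** An ITR $\delta$ is *strategy-proof* if $\delta(t[k]\mid t)\ge\delta(t[k]\mid t')$ for all $t,t',k$. It is *strictly strategy-proof* if, in addition, the inequality is strict for some $k$ whenever $t'\ne t$.

Strategy-proofness means that honesty maximizes expected utility for every utility function consistent with the ranking. We restrict attention to these ITRs because, for $K\ge3$, rankings alone need not determine how individuals respond to other ITRs. The following assumption is maintained throughout.

**Assumption 1.**

(i) (Bounded Outcome) $|Y(d)|\le M$ for all $d$.

(ii) (Exclusion Restriction) An individual who receives $d$ has outcome $Y(d)$, however $d$ was selected.

(iii) (Behavior) Individuals choose their best treatment from a menu, report truthfully under a strategy-proof ITR, and take the resulting treatment.

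Let $\mathcal P$ be the class of all joint distributions of $(T,Y(1),\dots,Y(K))$ satisfying (i).

### 2.2 Strategy-Proof Individualized Treatment Rules

For a set function $f$, put $\partial_df(U)=f(U\cup\{d\})-f(U)$. Let $\mathcal F$ be the set of nondecreasing submodular functions on $2^{\mathcal D}$ with $f(\emptyset)=0$ and $f(\mathcal D)=1$. For $f\in\mathcal F$, each $\partial_df$ is nonnegative and nonincreasing.

**Lemma 1.** *The strategy-proof ITRs are exactly the rules $\delta_f(d\mid t)=\partial_df(U_d(t))$ with $f\in\mathcal F$.*

We identify $\delta_f$ with $f$. Its welfare is
$$
W(f)=\mathbb E\Big[\sum_dY(d)\,\partial_df(U_d(T))\Big],\tag{1}
$$
so an optimal ITR solves a linear program over $\mathcal F$.

**Example 1.** Free choice from a menu $A$ corresponds to $f(U)=1\{U\cap A\ne\emptyset\}$. The *veto lottery* lets the individual strike out $K-k$ treatments and draws uniformly from the other $k$. It corresponds to $f(U)=\min\{|U|,k\}/k$.

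Suppose $K=3$, rankings are uniformly distributed, and the outcome is one under the second-ranked treatment and zero otherwise. Every menu yields welfare at most $1/3$, while the veto lottery with $k=2$ yields $1/2$.

Thus menus need not be optimal. They nevertheless determine the welfare of every strategy-proof ITR. Let $w(A)$ be the welfare of menu $A$, and set $w(\emptyset)=0$. For $|U|=k$, define
$$
\beta(U)=\mathbb E\big[1\{T[k]=U\}\,\big(Y(T_k)-Y(T_{k+1})\big)\big],
$$
with $Y(T_0)=Y(T_{K+1})=0$. For $K=2$, the values on singletons are, up to sign, the share-weighted treatment effects in Kido (2023). Also define
$$
\lambda_f(A)=-\sum_{U\supseteq A^c}(-1)^{|U\cap A|}f(U).\tag{2}
$$

**Lemma 2.** *For every $f\in\mathcal F$ and $U\subseteq\mathcal D$,*
$$
W(f)=\sum_{U'}\beta(U')f(U')=\sum_{A\neq\emptyset}\lambda_f(A)w(A),
\qquad
\beta(U)=-\sum_{V\subseteq U}(-1)^{|U\setminus V|}w(V^c).
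$$

Taking $Y\equiv1$ shows that the weights $\lambda_f(A)$ sum to one over menus. When $K=2$ they are nonnegative, so every strategy-proof ITR is a random menu. When $K\ge3$ they can be large and of both signs, which is what separates the two designs.

## 3 Data-Dependent Decision of ITRs

A trial has $n$ participants drawn independently from $P\in\mathcal P$. Its protocol for participant $i$ may depend on earlier data and on independent randomization. A *statistical treatment rule (STR)* maps the data to some $\widehat f\in\mathcal F$. Its maximum regret is
$$
\sup_{P\in\mathcal P}\mathbb E_P\Big[\max_{f\in\mathcal F}W(f)-W(\widehat f)\Big].
$$
The *minimax regret* of a class of trials is the infimum of this quantity over trials in the class and over STRs. The letters $c$ and $C$ denote positive absolute constants whose values may change between appearances.

### 3.1 Strictly Strategy-Proof Randomized Controlled Trials

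In an SSP-RCT, participant $i$ is assigned by an announced strictly strategy-proof ITR. The experimenter observes the ranking $T^i$, the treatment $D_i$, and the outcome $Y_i$. Let $R_n^{\mathrm{SSP}}$ be the minimax regret of these trials.

Consider the fixed design
$$
p(t_k\mid t)=\frac1{2K}+\frac{K+1-k}{K(K+1)}.\tag{3}
$$
It is strictly strategy-proof because the probabilities strictly decrease in $k$. Our STR maximizes, over $\mathcal F$,
$$
\widehat W(f)=\frac1n\sum_{i=1}^n\frac{Y_i\,\partial_{D_i}f(U_{D_i}(T^i))}{p(D_i\mid T^i)}.\tag{4}
$$

**Proposition 1.** *Suppose that Assumption 1 holds. For all $K\ge2$ and $n\ge K2^K$,*
$$
cM\sqrt{\frac{2^K}{K^{3/2}n}}\le R_n^{\mathrm{SSP}}\le CM\sqrt{\frac{2^K}{K^{3/2}n}}.
$$
*The design (3) and the STR maximizing (4) attain the upper bound.*

### 3.2 Doubly Randomized Preference Trials

In a DRPT, participant $i$ is offered a menu $A_i$, and the experimenter observes $A_i$, the choice $D_i$, and the outcome $Y_i$. For $K=2$, the three menus are the three groups of the usual DRPT. Let $R_n^{\mathrm{DRPT}}$ be the minimax regret of these trials.

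**Proposition 2.** *Suppose that Assumption 1 holds, and let $f\in\mathcal F$. A DRPT that draws menus from a fixed distribution $\pi$ identifies $W(f)$ over $\mathcal P$ if and only if $\pi(A)>0$ for every menu with $\lambda_f(A)\ne0$.*

**Remark 1 (Conditional Effects).** For $K\ge3$, no DRPT identifies all treatment effects conditional on the ranking. Take uniform rankings, binary outcomes, and two rankings that differ only in the order of their first two treatments. Raise the mean outcome of the last-ranked treatment for one ranking, and lower it equally for the other. These individuals receive that treatment only from a singleton menu, where the changes cancel.

We propose to include each treatment in the menu independently with probability $1/\varphi\approx0.618$, drawing again if the result is empty. Because $1-\varphi^{-1}=\varphi^{-2}$, this gives
$$
\pi(A)=\frac{\varphi^{-K-|A^c|}}{1-\varphi^{-2K}}.\tag{5}
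$$
Our STR maximizes, over $\mathcal F$,
$$
\widehat W(f)=\sum_{A\ne\emptyset}\lambda_f(A)\widehat w(A),
\qquad
\widehat w(A)=\frac1n\sum_{i=1}^n\frac{Y_i\,1\{A_i=A\}}{\pi(A)}.\tag{6}
$$

**Proposition 3.** *Suppose that Assumption 1 holds. For all $K\ge2$ and $n\ge\varphi^{5K}$,*
$$
cM\sqrt{\frac{\varphi^{5K}}{K^3n}}\le R_n^{\mathrm{DRPT}}\le CM\sqrt{\frac{\varphi^{5K}}{K^3n}}.
$$
*The design (5) and the STR maximizing (6) attain the upper bound, which holds for every $n\ge1$.*

Since minimax regret is nonincreasing in $n$, Propositions 1 and 3 give the sample sizes stated in the introduction. Each lower bound is proved with a single, known distribution of rankings.

**Remark 2 (Origin of the Golden Ratio).** Define $\widehat\beta$ by substituting $\widehat w$ for $w$ in Lemma 2. As $1+\varphi=\varphi^2$,
$$
\operatorname{Var}\widehat\beta(U)\le\frac{M^2}n\sum_{V\subseteq U}\varphi^{K+|V|}=\frac{M^2}n\varphi^{K+2|U|}.
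$$
Since $0\le f\le1$, the expected regret is at most
$$
\sum_U\mathbb E|\widehat\beta(U)-\beta(U)|\le\frac{M\varphi^{K/2}(1+\varphi)^K}{\sqrt n}=M\sqrt{\frac{\varphi^{5K}}n}.\tag{7}
$$
With inclusion probability $1-y^2$, the same calculation gives the base $(1+y)/\{(1-y)y^2\}$ in place of $\varphi^5$. This is smallest when $y^2+y=1$, that is, at $y=1/\varphi$. Proposition 3 shows that submodularity improves (7) by the factor $K^{-3/2}$, and that no other menu design or STR improves its order further.

### 3.3 Trials With Short Questionnaires

Full rankings are burdensome to report, so one may hope that a few questions suffice. In an *$r$-question trial*, each participant is asked at most $r$ questions of the form "Which treatment in this set do you like best?" Each question may depend on earlier answers. The experimenter then assigns any treatment, possibly at random, and observes the outcome.

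We assume that all answers are truthful, which only strengthens a lower bound. DRPTs are one-question trials, and $K-1$ questions reveal the ranking. Let $R_n^{(r)}$ be the minimax regret of $r$-question trials.

**Proposition 4.** *Suppose that Assumption 1 holds. For all $K\ge2$, $1\le r\le K/2$, and $n\ge\varphi^{5K}$,*
$$
\frac{cM}{2^r\binom Kr}\sqrt{\frac{\varphi^{5K}}{K^3n}}\le R_n^{(r)}\le R_n^{\mathrm{DRPT}}.
$$

In this range of $n$, if $r=o(K)$, then $n(R_n^{(r)}/M)^2=(\varphi^5+o(1))^K$. Even for $r=\lfloor0.3K\rfloor$, this quantity is at least $2.15^K$ for large $K$, which is exponentially larger than with full rankings.

## 4 Application to Veto Lotteries

The constants in Section 3 are not explicit. An exact comparison, informative for small $K$, is possible when the goal is to evaluate one ITR. Let $V_n^{\mathrm{SSP}}(f)$ and $V_n^{\mathrm{DRPT}}(f)$ be the minimax mean squared errors over $\mathcal P$ for estimating $W(f)$, where both the trial and the estimator are optimized. Write $\|\lambda_f\|_1=\sum_{A\ne\emptyset}|\lambda_f(A)|$.

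**Proposition 5.** *Suppose that Assumption 1 holds. For fixed $K$ and $f\in\mathcal F$, as $n\to\infty$,*
$$
nV_n^{\mathrm{SSP}}(f)\to M^2,\qquad nV_n^{\mathrm{DRPT}}(f)\to M^2\|\lambda_f\|_1^2.
$$
*For the veto lottery with $1\le k<K$,*
$$
\|\lambda_f\|_1=\frac1k\sum_{a=K-k+1}^K\binom Ka\binom{a-2}{K-k-1}.
$$

The two designs are therefore equally efficient precisely when the ITR is a random menu, as it always is for $K=2$. Table 1 considers the rule under which individuals veto one third of the treatments.

**Table 1: Cost of Evaluating a Veto Lottery**

| Treatments | Vetoes | $\lVert\lambda_f\rVert_1$ | Asymptotic sample size ratio, DRPT to SSP-RCT |
|---:|---:|---:|---:|
| 3 | 1 | 2 | 4 |
| 6 | 2 | 18 | 324 |
| 9 | 3 | 254 | 64,516 |
| 12 | 4 | 4,354 | 18,957,316 |

For this rule, the term $a=2K/3$ gives $\|\lambda_f\|_1\ge c3^K/K^2$. Since (2) implies $\|\lambda_f\|_1\le3^K$ on $\mathcal F$, the rule is the hardest to evaluate with menus, up to a polynomial factor.

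## 5 Conclusion

This study compared eliciting rankings with observing choices. Both identify the optimal ordinal strategy-proof ITR. However, the sample sizes needed to learn it accurately grow with the number of treatments at the exponential rates $2$ and $\varphi^5$, respectively.

Two limitations remain. First, our matching bounds concern target regrets that are polynomially small in $K$. They do not determine the sample size for a fixed target as $K$ grows. Second, we have not considered ITRs that respond to the intensity of preferences.

## A Proofs

By scaling, we set $M=1$. A *sign* is a random variable with values in $\{-1,1\}$. We write $\operatorname{avg}$ for a uniform average.

**Proof of Lemma 1.** Let $\delta$ be strategy-proof, and put $f(U)=\max_t\delta(U\mid t)$. Then $f$ is nondecreasing and $f(t[k])=\delta(t[k]\mid t)$, so $\delta=\delta_f$. Given $U$ and $U'$, choose $t$ having both $U\cap U'$ and $U\cup U'$ as initial segments. Then
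$$
f(U\cap U')+f(U\cup U')=\delta(U\mid t)+\delta(U'\mid t)\le f(U)+f(U').
$$
Conversely, if $f\in\mathcal F$, then $\delta_f(\cdot\mid t)$ is a lottery and
$$
\delta_f(U\mid t)\le\sum_{d\in U}\partial_df(U_d(t)\cap U)=f(U),
$$
with equality when $U$ is an initial segment of $t$. ∎

**Proof of Lemma 2.** Summation by parts in (1) gives $W(f)=\sum_U\beta(U)f(U)$, and telescoping gives $\sum_U\beta(U)=0$. Hence
$$
w(V^c)=\sum_{U\not\subseteq V}\beta(U)=-\sum_{U\subseteq V}\beta(U).
$$
Möbius inversion yields the formula for $\beta$. Substituting it into $W(f)$ yields the weights (2). ∎

### A.1 Auxiliary Lemmas

In this subsection, $T$ is uniformly distributed. For $f\in\mathcal F$, define
$$
\rho_k=\delta_f(T_k\mid T),\qquad
\Gamma_k=\partial_{T_{k+1}}f(T[k-1])-\partial_{T_{k+1}}f(T[k])\quad(1\le k<K),
$$
and $Z_f=\sum_d\partial_df$. The second difference $\Gamma_k$ is nonnegative and symmetric in $T_k$ and $T_{k+1}$.

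**Lemma 3.** *For every $f\in\mathcal F$, the following hold.*

*(i) $\mathbb E[\Gamma_k\mid T[k-1]]=\mathbb E[\rho_k-\rho_{k+1}\mid T[k-1]]$. Moreover, $\mathbb E\rho_k\le1/k$ and $\sum_kk\,\mathbb E\Gamma_k=1-K\,\mathbb E\rho_K$.*

*(ii) $\mathbb E\Gamma_k^2\le4/k^2$.*

*(iii) $Z_f$ is nonincreasing, $0\le Z_f\le K$, and $\operatorname{avg}_{|U|=k}Z_f(U)\le K/(k+1)$.*

*Proof.* (i) The first identity holds because $T_k$ and $T_{k+1}$ are exchangeable given $T[k-1]$. Thus the numbers $\mathbb E\rho_k$ are nonincreasing. They sum to one, which gives the other claims.

(ii) Condition on $S=T[k+1]$. For $d\in S$, let $g_d=\max_{d'\in S\setminus\{d\}}\partial_df(S\setminus\{d,d'\})$. Add the elements of $S$ in uniformly random order. With probability $1/2$, $d$ precedes a given maximizer $d'$, and its increment to $f$ is then at least $g_d$. Hence $\sum_dg_d\le2f(S)\le2$. Since $\Gamma_k^2\le g_{T_k}g_{T_{k+1}}$, its conditional mean is at most $4/\{k(k+1)\}$.

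(iii) The first two claims hold term by term. For $k<K$ the average equals $(K-k)\mathbb E\rho_{k+1}$, and $Z_f(\mathcal D)=0$. ∎

We next construct the populations used in the lower bounds. Let $\mu$ be a function on proper subsets of $\mathcal D$ with $|\mu|\le1$. Under $P_\mu$, the ranking is uniform and, given $T$, the $Y(d)$ are independent signs with means $\mu(U_d(T))$. The resulting $W$, $\beta$, and $w$ are linear in $\mu$, and we extend them to all real-valued $\mu$ by linearity.

**Lemma 4.** *(i) Given numbers $(x_V)_{V\ne\mathcal D}$, set*
$$
q(U)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}\frac{x_V}{|V^c|},\qquad
\mu^x(U)=K\binom{K-1}{|U|}q(U).
$$
*For every $d\notin V$, $\mathbb E[\mu^x(U_d(T))\mid d\text{ is best in }V^c]=x_V$. In particular, $w(V^c)=x_V$ under $\mu^x$.*

*(ii) Let $H$ vanish on sets of size $K-1$. Set $\mu_H(U)=H(U)-\operatorname{avg}_{d\in U}H(U\setminus\{d\})$ and $\mu_H(\emptyset)=H(\emptyset)$. Under $\mu_H$,*
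$$
W(f)=\sum_{k=1}^{K-1}\mathbb E\big[H(T[k-1])\,\Gamma_k\big].
$$

*(iii) If $x_V=0$ whenever $|V|=K-1$, then $\mu^x=\mu_H$ for*
$$
H(U)=\binom K{|U|}\sum_{V\subseteq U,\ |V|\le K-2}(-1)^{|U\setminus V|}\frac{\binom{|U^c|}2}{\binom{|V^c|}2}\,x_V.
$$

*Proof.* (i) For $d\notin U$, we have $\mathbb P(U_d(T)=U)=1/\{K\binom{K-1}{|U|}\}$. Treatment $d$ is best in $V^c$ exactly when $U_d(T)\subseteq V$, which has probability $1/|V^c|$. The claim follows from $\sum_{U\subseteq V}q(U)=x_V/|V^c|$.

(ii) For $k\ge2$, $\rho_k$ is determined by $(T[k-1],T_k)$, and given this pair, $T_{k-1}$ is uniform on $T[k-1]$. Therefore
$$
W(f)=\sum_{k\ge1}\mathbb E[\rho_kH(T[k-1])]-\sum_{k\ge2}\mathbb E[\rho_kH(T[k-2])].
$$
Collect terms and apply Lemma 3(i).

(iii) Let $V\subseteq U$, $|V|=v\le K-2$, and $|U|=k$. The coefficient of $x_V$ in $\mu_H(U)$ is
$$
\frac{(-1)^{k-v}K(K-1)}{(K-v)(K-v-1)}\left\{\binom{K-2}k+\frac{k-v}k\binom{K-2}{k-1}\right\},
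$$
where the second term is absent if $k=v$. The braces equal $\binom{K-1}k(K-v-1)/(K-1)$, so this is also the coefficient of $x_V$ in $\mu^x(U)$. ∎

The next lemma is common to the regret lower bounds. Its setting has three parts.

*Populations.* Let $K\ge12$, let $u$ be an integer in $[K/3,2K/3]$, and put $\mathcal K=\{u-1,u,u+1\}$. Let $\theta$ have independent coordinates, uniform on $[-1,1]$. Define
$$
H_*(U)=\frac{|U|+1}{8K}1\{|U|+1\in\mathcal K\},\qquad H_\theta(U)=\langle h(U),\theta\rangle,
$$
where $\|h(U)\|_2\le\sigma$, and $h(U)=0$ unless $K/4\le|U|\le K-2$. Let $\beta_\theta$ denote $\beta$ under $\mu_{H_\theta}$.

*Conditional means.* Fix a trial. Average $\mu_{H_*+H_\theta}(U_{D_i}(t))$ over the rankings $t$ consistent with participant $i$'s responses, and write the result as $m_i=m_i^*+\langle b_i,\theta\rangle$. Here $|m_i^*|\le1/8$, and $(m_i^*,b_i)$ is determined before $Y_i$ is observed. Assume that $\|b_i\|_1\le1/4$, so that $|m_i|\le1/2$.

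*Data.* For every $\theta$, generate data by drawing responses from independent uniform rankings and drawing $Y_i$ as a sign with conditional mean $m_i$. Expectations in the lemma are over $\theta$ and these data.

**Lemma 5.** *In this setting, suppose that $\mathbb P(\max_U|H_\theta(U)|>1/32)\le\eta^2$ and that, for each $k\in\mathcal K$,*
$$
\sum_{i=1}^n\mathbb E\operatorname*{avg}_{|U|=k-1}\Big(\sum_j|h_j(U)b_{ij}|\Big)^2\le\eta^2\sigma^2.\tag{8}
$$
*Then the maximum regret of every STR is at least*
$$
\frac1{4u}\sum_{|U|=u}\mathbb E|\beta_\theta(U)|-\frac{C\eta\sigma}K.
$$

*Proof.* **Step 1: competing ITRs.** We perturb one layer of a veto lottery, a device used for learning lower bounds by Feldman et al. (2013). For any $\xi_U\in\{0,1\}$, let
$$
f_\xi(U)=\frac{\min\{|U|,u\}}u-\frac{\xi_U}{2u}1\{|U|=u\}.
$$
This function is nondecreasing. The perturbation lowers $\Gamma_u$ from $1/u$ by at most $1/u$ and lowers no other $\Gamma_k$, so $f_\xi\in\mathcal F$. It has $\rho_K=0$, and $\Gamma_k=0$ for $k\notin\mathcal K$.

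Define
$$
\widetilde W_\theta(f)=\sum_{k\in\mathcal K}\mathbb E_T\big[H_\theta(T[k-1])\,\Gamma_k\big].
$$
By Lemmas 2 and 4(ii), $\widetilde W_\theta(f_\xi)=\sum_U\beta_\theta(U)f_\xi(U)$. Choosing $\xi_U=1\{\beta_\theta(U)<0\}$ and using the symmetry of $\theta$ gives
$$
\mathbb E\max_\xi\widetilde W_\theta(f_\xi)=\frac1{4u}\sum_{|U|=u}\mathbb E|\beta_\theta(U)|.\tag{9}
$$

**Step 2: reduction to three layers.** Call $\theta$ *good* if $\max_U|H_\theta(U)|\le1/32$. For good $\theta$, the function $\mu=\mu_{H_*+H_\theta}$ satisfies $|\mu|\le1$, and the data have their actual law under $P_\mu$. Also, $H_\theta(T[k-1])\le k/(8K)$ for every $k$, because $H_\theta$ vanishes below size $K/4$. Lemmas 3(i) and 4(ii) then give, under $P_\mu$,
$$
W(f)\le\frac1{8K}+\widetilde W_\theta(f)\quad\text{for all }f\in\mathcal F,
$$
with equality for every $f_\xi$. The welfare loss at a good $\theta$ is thus at least $\max_\xi\widetilde W_\theta(f_\xi)-\widetilde W_\theta(\widehat f)$.

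By Lemma 3(ii) and the Cauchy–Schwarz inequality, $\mathbb E\sup_f\widetilde W_\theta(f)^2\le C\sigma^2/K^2$. Values of $\theta$ that are not good therefore contribute at most $C\eta\sigma/K$ to the expectation of this difference. Given (9), it remains to show that $\mathbb E\widetilde W_\theta(\widehat f)\le C\eta\sigma/K$.

**Step 3: information in the data.** Let $X$ comprise the data and all of the experimenter's randomization. The likelihood is proportional to $\mathcal L(\theta)=\prod_i(1+Y_im_i)$. Integration by parts gives
$$
\int_{-1}^1\theta_j\mathcal L\,d\theta_j=\int_{-1}^1\frac{1-\theta_j^2}2\frac{\partial\mathcal L}{\partial\theta_j}\,d\theta_j.
$$
Consequently,
$$
\mathbb E[H_\theta(U)\mid X]=\mathbb E\Big[\sum_i\frac{Y_i}{1+Y_im_i}\sum_j\frac{1-\theta_j^2}2h_j(U)b_{ij}\ \Big|\ X\Big].
$$
Given $\theta$ and everything preceding $Y_i$, the ratio $Y_i/(1+Y_im_i)$ has mean zero and second moment $1/(1-m_i^2)\le4/3$. The summands over $i$ are thus orthogonal. Jensen's inequality and (8) give
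$$
\operatorname*{avg}_{|U|=k-1}\mathbb E\big(\mathbb E[H_\theta(U)\mid X]\big)^2\le\eta^2\sigma^2/3\qquad(k\in\mathcal K).
$$
As $\widehat f$ is a function of $X$, we may replace $H_\theta$ by its posterior mean in $\mathbb E\widetilde W_\theta(\widehat f)$. Cauchy–Schwarz and Lemma 3(ii) bound the result by $\sum_{k\in\mathcal K}2\eta\sigma/k\le C\eta\sigma/K$. ∎

### A.2 Proofs of the Propositions

For the regret lower bounds, we may assume that $K$ exceeds any fixed constant. Indeed, let everyone have the same ranking, let $Y(d)=0$ for $d\ne1$, and let $Y(1)$ be a sign with mean $\pm1/(4\sqrt n)$. The data of any trial can be simulated from $n$ such signs. By Pinsker's inequality, their two laws are within total variation distance $1/2$. The maximum regret is therefore at least $1/(16\sqrt n)$, which suffices for bounded $K$.

**Proof of Proposition 1.**

*Lower bound.* Apply Lemma 5 with $u=\lfloor K/2\rfloor$ and
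$$
H_\theta(U)=\sigma\theta_U1\{|U|=u\},\qquad\sigma=\gamma\sqrt{u\tbinom Ku/n}\le\gamma,
$$
where $\gamma\le1/32$ is a small absolute constant. Every $\theta$ is good.

We have $\|b_i\|_1\le\sigma$, and $b_i=0$ unless participant $i$ receives the treatment ranked $u+1$ or $u+2$. The design is strategy-proof, so Lemma 3(i) bounds the conditional probability of this event by $2/u$. The left side of (8) is therefore at most $2n\sigma^4/\{u\binom Ku\}=2\gamma^2\sigma^2$.

For $|U|=u$, we have $\beta_\theta(U)=-\sigma\theta_U/\binom Ku$. Hence the maximum regret is at least $\sigma/(8u)-C\gamma\sigma/K\ge c\sigma/K$ for small $\gamma$. Since $\binom Ku\ge c2^K/\sqrt K$, this is the claimed bound.

*Upper bound.* Formulas (1) and (4) make sense for any set function. Their difference $\mathbb G=\widehat W-W$ is linear and vanishes on constants. The welfare loss is at most $2\sup_{f\in\mathcal F}|\mathbb G(f)|$.

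**Step 1: reduction to down-sets.** A *down-set* is a family of sets closed under taking subsets. Add all treatments to $U$ in uniformly random order and average the increments of $f$. This gives
$$
1-f(U)=\sum_{m=1}^K\frac1m\operatorname*{avg}_{|R|=K-m}Z_f(U\cup R).\tag{10}
$$
Fix $R$. On the $m$ treatments outside $R$, the function $f(\cdot\cup R)-f(R)$ is a member of the corresponding class $\mathcal F$ multiplied by a number in $[0,1]$. Thus $Z_f(\cdot\cup R)$ satisfies Lemma 3(iii) with $m$ in place of $K$, and
$$
Z_f(U\cup R)=\int_0^m1\{Z_f(U\cup R)>y\}\,dy.\tag{11}
$$
Let $N(m,y)$ be the number of down-sets $\mathcal S=\{U\subseteq R^c:Z_f(U\cup R)>y\}$ obtained as $f$ varies.

**Step 2: counting.** Put $\ell_m=\binom m{\lfloor m/2\rfloor}$. We claim that
$$
\log\{2N(m,y)\}\le C\ell_m(1+y)^{-3}\qquad(0\le y\le m).\tag{12}
$$

We use the following result of Hansel (1966). The subsets of an $m$-element set can be partitioned into an ordered list of $\ell_m$ chains with this property: for any down-set, its intersections with the earlier chains determine the membership of all but at most two sets in the next chain.

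Recording how many undetermined sets belong to the down-set encodes it as a word in $\{0,1,2\}^{\ell_m}$. A chain that misses the down-set receives the letter zero.

For $k\ge m/3$, a uniform $k$-set can be coupled to contain four independent uniform $\lfloor k/4\rfloor$-sets, by extending their union at random. By Lemma 3(iii) and Markov's inequality, each of the four lies in $\mathcal S$ with probability at most $12/y$. Hence $\mathcal S$ contains at most a fraction $\min\{1,(12/y)^4\}$ of the $k$-sets.

A chain meets $\mathcal S$ only if its smallest member lies in $\mathcal S$. After a uniform relabeling of the $m$ treatments, the expected number of such chains is at most
$$
\ell_m\min\{1,(12/y)^4\}+\sum_{k<m/3}\binom mk\le C\ell_m(1+y)^{-4}.
$$
Here we used $y\le m$ and the bound $2^me^{-m/18}$ on the sum.

Thus $\mathcal S$ is specified by a relabeling and a word with at most $\alpha\ell_m$ nonzero letters, where $\alpha=\min\{1,C(1+y)^{-4}\}$. There are at most $m!\,(1+2\alpha)^{\ell_m}\alpha^{-\alpha\ell_m}$ such pairs. Taking logarithms and using $(1+m)^3\log(2\,m!)\le C\ell_m$ proves (12).

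**Step 3: summation.** For the indicator of a down-set, at most one increment along any ranking is nonzero. The summands in (4) then have absolute value and second moment at most $2K$. Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2) bounds the expected maximum of $|\mathbb G|$ over $N$ such indicators by
$$
C\left\{\sqrt{K\log(2N)/n}+K\log(2N)/n\right\}.
$$
By (12) and $n\ge K2^K$, the second term is at most a constant times the first. Combining (10)–(12),
$$
\mathbb E\sup_f|\mathbb G(f)|\le C\sqrt{\frac Kn}\sum_{m=1}^K\frac{\sqrt{\ell_m}}m\int_0^\infty\frac{dy}{(1+y)^{3/2}}\le C\sqrt{\frac{2^K}{K^{3/2}n}}.\qquad∎
$$

**Proof of Proposition 2.** Sufficiency follows from Lemma 2 and $w(A)=\mathbb E[Y_i\mid A_i=A]$.

For necessity, suppose $\pi(A)=0$ and $\lambda_f(A)\ne0$. In Lemma 4(i), let $x_{A^c}=\vartheta$ and let all other coordinates be zero. For small $|\vartheta|$, this defines a population in $\mathcal P$. The law of the data does not depend on $\vartheta$, but $W(f)=\vartheta\lambda_f(A)$. ∎

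**Proof of Proposition 3.**

*Lower bound.* Let $K$ be large. Put $u=\lfloor K/\varphi\rfloor$, and let $\mathcal V$ be the family of sets whose size is within $\sqrt K$ of $K/\varphi^2$. All these sizes lie in $[K/4,K/2]$.

For a number $L\ge1$ and a small absolute constant $\gamma$, define
$$
\epsilon=\frac{\gamma}{L\sqrt n},\qquad\epsilon_V=\epsilon\varphi^{(K+|V|)/2},\qquad x_V=\epsilon_V\theta_V\quad(V\in\mathcal V),
$$
and set $x_V=0$ otherwise. Let $H_\theta$ be given by Lemma 4(iii). We prove the bound $cL^{-1}\sqrt{\varphi^{5K}/(K^3n)}$ for every trial in which
$$
\sum_{V\in\mathcal V}|b_{iV}|/\epsilon_V\le L\quad\text{for all }i\text{ and all responses}.\tag{13}
$$
By Lemma 4(i), every DRPT satisfies (13) with $L=1$.

Write $B_{m,p}(k)$ for the binomial probability mass function. We use the identities
$$
\binom mk=\varphi^{2m-k}B_{m,1/\varphi}(k)=\varphi^{m+k}B_{m,1/\varphi^2}(k).\tag{14}
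$$
For these two values of $p$ and large $m$, Stirling's formula gives $B_{m,p}(k)\le m^{-1/2}$ for all $k$. It also gives $B_{m,p}(k)\ge cm^{-1/2}$ when $|k-mp|\le\sqrt m$.

**Step 1: boundedness.** Lemma 4(iii) gives $|h_V(U)|\le\binom K{|U|}\epsilon_V1\{V\subseteq U\}$. For $|U|=k$, it follows that
$$
\|h(U)\|_2\le\epsilon\binom Kk\varphi^{K/2+k}\le\frac{\epsilon\varphi^{5K/2}}{\sqrt K}=:\sigma.
$$
Since $n\ge\varphi^{5K}$, we have $\sigma\le\gamma/\sqrt K$ and $\|b_i\|_1\le L\epsilon\varphi^K\le\gamma$. For small $\gamma$, Hoeffding's inequality gives
$$
\mathbb P\Big(\max_U|H_\theta(U)|>\frac1{32}\Big)\le2^{K+1}e^{-K/(2048\gamma^2)}\le\gamma^2.
$$

**Step 2: condition (8).** Let $k\in\{u-2,u-1,u\}$, $V\in\mathcal V$, and $v=|V|$. A uniform $k$-set contains $V$ with probability $\binom kv/\binom Kv$. By (14),
$$
\epsilon_V^2\operatorname*{avg}_{|U|=k}h_V(U)^2
\le\epsilon_V^4\binom Kk^2\frac{\binom kv}{\binom Kv}
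=\epsilon^4\varphi^{5K}B_{K,1/\varphi}(k)^2\frac{B_{k,1/\varphi}(v)}{B_{K,1/\varphi^2}(v)}
\le C\epsilon^2\sigma^2.
$$
By Minkowski's inequality and (13), the left side of (8) is at most $CnL^2\epsilon^2\sigma^2=C\gamma^2\sigma^2$. Thus Lemma 5 applies with $\eta=C\gamma$.

**Step 3: the attainable gain.** By Lemmas 2 and 4, $\beta_\theta(U)=-\sum_{V\subseteq U}(-1)^{|U\setminus V|}x_V$. For $|U|=u$,
$$
\mathbb E\beta_\theta(U)^2=\frac{\epsilon^2\varphi^{K+2u}}3\sum_{|v-K/\varphi^2|\le\sqrt K}B_{u,1/\varphi}(v)\ge c\epsilon^2\varphi^{K+2u}.
$$
The last step uses Chebyshev's inequality and $u/\varphi=K/\varphi^2+O(1)$.

A linear form $S$ in $\theta$ satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$, so Hölder's inequality gives $\mathbb E|S|\ge\sqrt{\mathbb ES^2/3}$. Therefore
$$
\sum_{|U|=u}\mathbb E|\beta_\theta(U)|\ge c\epsilon\binom Ku\varphi^{K/2+u}\ge c\sigma,
$$
with $c$ independent of $\gamma$. For small $\gamma$, Lemma 5 gives maximum regret at least $c\sigma/K$, as required.

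*Upper bound.* By (7), we may assume that $K$ is large. Put $z_A=\widehat w(A)-w(A)$. The welfare loss is at most $\sup_f\sum_A\lambda_f(A)z_A$ plus the same expression with $-z$. We bound the expectation of the first, and the argument for the second is identical.

**Step 1: reduction to a monotone function.** We have $|\lambda_f(A)|\le2^{|A|}$ and $\mathbb E|z_A|\le\varphi^K/\sqrt n$. Menus with $|A|<K/30$ thus contribute at most $(2^{31/30}\varphi)^K/\sqrt n$. This is within the claimed bound because $2^{31/30}\varphi<3.32<\varphi^{5/2}$.

For $d\in A$, pairing $U$ with $U\cup\{d\}$ in (2) gives $\lambda_f(A)=\sum_{U\supseteq A^c}(-1)^{|U\cap A|}\partial_df(U)$. For $d\notin A$, all terms of this sum vanish. Summing over $d$, we see that the remaining menus contribute $\langle Q_0,Z_f\rangle$, where the inner product is a sum over subsets and
$$
Q_0(U)=\sum_{A\supseteq U^c,\ |A|\ge K/30}(-1)^{|U\cap A|}\frac{z_A}{|A|}.
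$$

**Step 2: smoothing the errors.** Let $s=16/K$. Let $P_\downarrow$ and $P_\uparrow$ be the $K$-fold tensor powers of
$$
\begin{pmatrix}1&s\\0&1-s\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1-s&0\\s&1\end{pmatrix}.
$$
Acting on a measure over subsets, they respectively delete each present treatment and add each absent treatment with probability $s$. As $Z_f$ is nonincreasing, every $\nu\ge0$ satisfies
$$
\langle P_\uparrow\nu,Z_f\rangle\le\langle\nu,Z_f\rangle\le\langle P_\downarrow\nu,Z_f\rangle.\tag{15}
$$
Write $Q^+$ and $Q^-$ for positive and negative parts. Starting from the centered vector $Q_0$, define centered vectors recursively by
$$
\nu_j=\mathbb EQ_j^+=\mathbb EQ_j^-,\qquad Q_{j+1}=P_\downarrow(Q_j^+-\nu_j)-P_\uparrow(Q_j^--\nu_j).
$$
Inequality (15) gives $\langle Q_j,Z_f\rangle\le\langle Q_{j+1},Z_f\rangle+\langle(P_\downarrow-P_\uparrow)\nu_j,Z_f\rangle$. With $J=\lceil2\log K\rceil$, we obtain
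$$
\mathbb E\sup_f\langle Q_0,Z_f\rangle\le K\,\mathbb E\|Q_J\|_1+\sum_{j<J}\sup_f\langle(P_\downarrow-P_\uparrow)\nu_j,Z_f\rangle.\tag{16}
$$

**Step 3: the size of $Q_j$.** Let $I$ be the matrix with entries $1\{V\subseteq U\}$. By induction, $Q_j(U)$ is Lipschitz in $z_{V^c}$ with constant
$$
\kappa_j(U,V)=\frac{30}K\big[(P_\downarrow+P_\uparrow)^jI\big](U,V).
$$

The Efron–Stein inequality states that a function $S$ of independent observations satisfies $\operatorname{Var}S\le\sum_i\mathbb E(S-S_i)^2$ whenever $S_i$ does not depend on observation $i$ (Boucheron et al., 2013, Theorem 3.1). Obtain $S_i$ by replacing $Y_i$ with zero. This changes only $z_{A_i}$, and by at most $1/\{n\pi(A_i)\}$. Thus
$$
\operatorname{Var}Q_j(U)\le\frac1n\sum_V\kappa_j(U,V)^2\varphi^{K+|V|}.
$$

The matrix with entries $1\{V\subseteq U\}\varphi^{(K+|V|)/2}$ is the $K$-fold tensor power of
$$
\Lambda=\begin{pmatrix}\sqrt\varphi&0\\\sqrt\varphi&\varphi\end{pmatrix}.
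$$
For a word $\omega\in\{\downarrow,\uparrow\}^j$, multiply $\Lambda$ on the left by the corresponding $2\times2$ matrices. Let $a_\omega$ and $a'_\omega$ be the Euclidean norms of the two resulting rows. Expanding $(P_\downarrow+P_\uparrow)^j$ and using the triangle inequality gives
$$
\nu_j(U)\le\mathbb E|Q_j(U)|\le\frac{30}{K\sqrt n}\sum_\omega a_\omega^{K-|U|}(a'_\omega)^{|U|}.\tag{17}
$$

The rows of $\Lambda$ have norms $\varphi^{1/2}$ and $\varphi^{3/2}$, which sum to $\varphi^{5/2}$, and their angle has cosine $1/\varphi$. For $j\le J$, all the matrices are within $O(\log K/K)$ of $\Lambda$.

One further multiplication transfers a fraction $s$ of one row to the other. If that row has norm $a$ and the angle is $\psi$, the sum of the norms falls by $sa(1-\cos\psi)+O(s^2)$. The relative decrease is at least $(\varphi^{-4}-o(1))s\ge s/8=2/K$.

Consequently, each summand in (17) is a product measure of total mass
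$$
(a_\omega+a'_\omega)^K\le\varphi^{5K/2}e^{-2j},
$$
with inclusion probability $a'_\omega/(a_\omega+a'_\omega)=1/\varphi+o(1)$. The $2^j$ masses sum to at most $\varphi^{5K/2}e^{-j}$.

**Step 4: summation.** Let $\zeta(p)$ be the mean of $Z_f$ when treatments are included independently with probability $p$. Then $\zeta(p)=\mathbb E\bar Z(S)$, where $S$ is binomial with parameters $(K,p)$ and $\bar Z(k)$ is the average in Lemma 3(iii). That lemma gives
$$
\mathbb E\bar Z(S)^2\le\mathbb E\frac{2K^2}{(S+1)(S+2)}\le\frac2{p^2}.
$$
Hence $|\zeta'(p)|=|\operatorname{Cov}(\bar Z(S),S)|/\{p(1-p)\}\le C\sqrt K$ on $[1/2,3/4]$.

For a product probability measure $\nu$ with inclusion probability $p=1/\varphi+o(1)$, it follows that
$$
\langle(P_\downarrow-P_\uparrow)\nu,Z_f\rangle=\zeta(p-sp)-\zeta(p-sp+s)\le C/\sqrt K.
$$
By (15), the left side is a positive linear functional of $\nu$, so we may substitute (17) into (16). This yields
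$$
\mathbb E\sup_f\langle Q_0,Z_f\rangle\le\frac{C\varphi^{5K/2}}{K\sqrt n}\Big(Ke^{-J}+\frac1{\sqrt K}\sum_{j\ge0}e^{-j}\Big)\le C\sqrt{\frac{\varphi^{5K}}{K^3n}}.\qquad∎
$$

**Proof of Proposition 4.** The second inequality holds because DRPTs are one-question trials. For the first, it suffices to verify (13) with $L=2^{r+1}\binom Kr$.

Fix a participant's questions, answers, and assigned treatment $d$. Let $\mathcal E$ be the set of rankings consistent with the answers, and let $N$ be the set of treatments other than $d$ given as answers. Thus $|N|\le r$.

Draw a uniform ranking $\tau$ of $\mathcal D\setminus\{d\}$. For $U\not\ni d$, let $t^U$ list $U$ first, then $d$, and then the rest, with both blocks ordered by $\tau$. This ranking has the law of $T$ given $U_d(T)=U$.

Fix $B\subseteq N$ and $\tau$, and consider sets $U$ with $U\cap N=B$. The event $t^U\in\mathcal E$ is a conjunction of comparisons "$a$ is above $y$" with $a\in N\cup\{d\}$. If $y\in N\cup\{d\}$, the comparison is determined by $B$ and $\tau$. Otherwise it depends only on whether $y\in U$, and adding $y$ to $U$ cannot turn it from false to true. Hence there is a set $F=F(B,\tau)$, disjoint from $N\cup\{d\}$, such that
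$$
1\{t^U\in\mathcal E\}=1\{t^B\in\mathcal E\}\,1\{U\cap F=\emptyset\}.
$$

For $B'\subseteq B$, let $V(B')$ be the complement of $B'\cup(N\setminus B)\cup F\cup\{d\}$. Inclusion–exclusion over the requirement $B\subseteq U$, together with $\sum_{U\subseteq V}q(U)=x_V/|V^c|$, gives
$$
\mathbb E[\mu^x(U_d(T))1\{T\in\mathcal E\}]
=\sum_{B\subseteq N}\mathbb E_\tau\Big[1\{t^B\in\mathcal E\}\sum_{B'\subseteq B}(-1)^{|B'|}\frac{x_{V(B')}}{|V(B')^c|}\Big].
$$
Divide by $\mathbb P(\mathcal E)$, and recall that $|V^c|\ge K/2$ on $\mathcal V$. By Bayes' rule, the left side of (13) is at most
$$
\frac2K\sum_{B\subseteq N}2^{|B|}\frac{\mathbb P(\mathcal E\mid U_d(T)=B)}{\mathbb P(\mathcal E)}
=2\sum_{B\subseteq N}2^{|B|}\binom{K-1}{|B|}\mathbb P(U_d(T)=B\mid\mathcal E)
\le2^{r+1}\binom Kr.\qquad∎
$$

**Proof of Proposition 5.**

*Upper bounds.* For $0<\eta<1$, the design $(1-\eta)\delta_f+\eta p$, with $p$ from (3), is strictly strategy-proof. Its inverse probability weighted estimator is unbiased with variance at most $1/\{(1-\eta)n\}$. Let $\eta\to0$.

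For the DRPT, let $s_A\in\{-1,1\}$ satisfy $s_A\lambda_f(A)=|\lambda_f(A)|$. Draw menus with probabilities $|\lambda_f(A)|/\|\lambda_f\|_1$, and average $\|\lambda_f\|_1s_{A_i}Y_i$. By Lemma 2, this estimator is unbiased with variance at most $\|\lambda_f\|_1^2/n$.

*Lower bounds.* Consider estimating the mean $\vartheta\in[-\vartheta_0,\vartheta_0]$ of $n$ independent signs. The van Trees inequality (Gill & Levit, 1995) bounds the minimax mean squared error below by
$$
\big\{n/(1-\vartheta_0^2)+C/\vartheta_0^2\big\}^{-1}.
$$
For SSP-RCTs, let all potential outcomes of an individual equal one such sign, independent of the ranking. Then $W(f)=\vartheta$.

For DRPTs, apply Lemma 4(i) with $x_{A^c}=\vartheta s_A$, which is admissible for small $\vartheta_0$. Then $W(f)=\vartheta\|\lambda_f\|_1$. Choices are uniform on the menu, and $s_{A_i}Y_i$ is a sign with mean $\vartheta$ independent of everything preceding it.

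In both cases the data can be simulated from $n$ independent signs with mean $\vartheta$. Letting $n\to\infty$ and then $\vartheta_0\to0$ gives the two limits.

*Veto lotteries.* For $k<K$, formula (2) vanishes on singletons. For $|A|=a\ge2$, fix two elements of $A$ and group the terms of (2) into second differences in those elements. Such a difference has magnitude $1/k$ when its smallest set has size $k-1$, and is zero otherwise. The nonzero terms share one sign, and there are $\binom{a-2}{k-1-(K-a)}=\binom{a-2}{K-k-1}$ of them. Summing over $A$ gives the formula. ∎

## References

Block, H. D., & Marschak, J. (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

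Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., & Tomkins, A. (2024). Tight bounds for learning RUMs from small slates. *Advances in Neural Information Processing Systems*.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach.

Feldman, V., Kothari, P., & Vondrák, J. (2013). Representation, approximation and learning of submodular functions using low-rank decision trees. *Conference on Learning Theory*. arXiv:1304.0730.

Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. *Econometrica*, 45, 665–681.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

Hansel, G. (1966). Sur le nombre des fonctions booléennes monotones de $n$ variables. *Comptes Rendus de l'Académie des Sciences de Paris*, 262, 1088–1090.

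Kaji, T. (2026). A LATE-targeting experimental design for multi-arm RCTs. arXiv:2610.25667.

Kido, D. (2023). Incorporating preferences into treatment assignment problems. arXiv:2311.08963.

Kitagawa, T., & Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86, 591–616.

Knox, D., Yamamoto, T., Baum, M. A., & Berinsky, A. J. (2019). Design, identification, and sensitivity analysis for patient preference trials. *Journal of the American Statistical Association*, 114, 1532–1546.

Ma, W. (2023). When is assortment optimization optimal? *Management Science*. arXiv:2105.10433.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. *Econometrica*, 72, 1221–1246.

Rücker, G. (1989). A two-stage trial design for testing treatment, self-selection and treatment preference effects. *Statistics in Medicine*, 8, 477–485.

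Walter, S. D., & Bian, M. (2020). Relative efficiencies of alternative preference-based designs for randomised trials. *Statistical Methods in Medical Research*.

Walter, S. D., Turner, R. M., Macaskill, P., McCaffery, K. J., & Irwig, L. (2012). Optimal allocation of participants for the estimation of selection, preference and treatment effects in the two-stage randomised trial design. *Statistics in Medicine*.
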